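# The Sample Threshold for Multiquadric Moment-Matching Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-matching distributional reinforcement learning fits a return distribution to its Bellman target by minimizing an estimate of the maximum mean discrepancy (MMD). The multiquadric kernel makes the Bellman operator a contraction, and it has been suggested that the algorithm's deterministic pseudo-samples could be replaced by true samples from a model. In this paper, we ask how many samples this takes. With the usual biased estimator, the answer is twice the effective horizon. For an unrestricted model, trained exactly on the expected loss with $m$ samples, policy evaluation always converges if $m\ge 2/(1-\gamma)$. The constant 2 is optimal. For any $\beta<2$ and $\gamma$ close enough to 1, every $m$ from 2 to $\beta/(1-\gamma)$ admits a finite problem with several fixed points and an iteration that oscillates forever. This happens although every fitting problem is strictly convex. It does not happen with a single sample, with the unbiased estimator, or with the kernel $-|x-y|$.

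## 1 Introduction

Distributional reinforcement learning predicts the distribution of an agent's discounted return. Its algorithms alternate between forming a target with the distributional Bellman operator and fitting a model to that target. They converge when the operator contracts more than the fit expands.

Moment-matching methods use the MMD for the fit (Nguyen-Tang et al., 2021). Killingberg & Langseth (2023) proposed the multiquadric kernel for this purpose and proved that it gives a contraction with factor $\sqrt\gamma$. Their algorithm applies the biased MMD estimator to deterministic pseudo-samples, and they remark that they see no obstacle to a sampling-based version.

We analyze that version. Sampling turns the fit into a nonlinear map that can expand distances by $m/(m-1)$, so convergence is guaranteed once $m>1/(1-\sqrt\gamma)$. This bound looks pessimistic. The factor $\sqrt\gamma$ is approached only by errors spread over wide intervals, and discounting keeps narrowing those intervals. Indeed, for the kernel $-|x-y|$ no condition on $m$ is needed. Our main contribution is to show that for the multiquadric kernel the bound is asymptotically sharp, because the fit can widen an error again with almost no loss.

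## 2 Background

This section introduces the setting and reviews earlier work on convergence.

### 2.1 Distributional Reinforcement Learning

A *problem* is a finite Markov decision process with a fixed policy $\pi$, bounded real rewards and discount factor $\gamma\in(0,1)$. An estimate $\eta$ assigns a distribution $\eta(s)$ to each state $s$. All distributions in this paper have compact support. The Bellman operator $\mathcal T^\pi$ replaces $\eta(s)$ by the law of $r+\gamma Z$, where $(r,s')$ is a random transition from $s$ and $Z\sim\eta(s')$. Its fixed point $\eta^\pi$ is the true return distribution. It is a $\gamma$-contraction in the maximum over states of the Wasserstein distance $W_\infty$ (Bellemare et al., 2017).

### 2.2 Projected Bellman Operators

A fit that expands distances can destabilize value iteration (Gordon, 1995). Convergence proofs in distributional reinforcement learning therefore typically show that the fit is a non-expansion. This has been done for categorical representations (Rowland et al., 2018), quantiles (Dabney et al., 2018; Rowland et al., 2024), and MMD projections onto a fixed support (Wiltzer et al., 2024). Wiltzer et al. also describe the difficulties that nonconvexity creates for equally weighted particles.

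In these works the fit differs from the identity because the model is restricted. Our model is unrestricted, and the difference comes from the estimator alone.

### 2.3 Moment-matching

**Kernels** The multiquadric kernel is $k_h(x,y)=-\sqrt{1+h^2(x-y)^2}$. Rescaling the rewards reduces every $h>0$ to $h=1$, which we assume. We write

$$\psi(t)=\sqrt{1+t^2},\qquad \phi=\psi',\qquad \rho=\psi''=(1-\phi^2)^{3/2}.$$

For signed measures of total mass zero, let $\langle\zeta,\zeta'\rangle=-\iint\psi(x-y)\,\zeta(dx)\,\zeta'(dy)$. Then $\mathrm{MMD}(\mu,\nu)=\|\mu-\nu\|$. Debes & Tuytelaars (2026) give a recent general treatment of contraction for the exact Bellman operator in MMD.

**Pseudo-samples and true samples** The loss is the biased estimator of Gretton et al. (2012),

$$\widehat{\mathrm{MMD}}_b^2=\frac1{m^2}\sum_{i,j=1}^m\big[2\psi(x_i-y_j)-\psi(x_i-x_j)-\psi(y_i-y_j)\big].$$

For pseudo-samples, this is the exact squared MMD between two discrete distributions. Suppose instead that the $x_i$ are independent draws from a model $\mu$, and that each $y_j$ has law $\nu$ and is independent of them. Up to a term that does not depend on $\mu$, the expected loss is

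$$J_u(\mu;\nu)=\|\mu-\nu\|^2+uD(\mu),\qquad D(\mu)=\iint\big(\psi(x-x')-1\big)\,\mu(dx)\,\mu(dx'), \tag{1}$$

with $u=1/m$. That such a term favors forecasts with too little spread is well known in ensemble forecasting (Ferro, 2014). We are interested in its effect on the stability of bootstrapping.

**Open question** For which $m$ does repeated minimization of (1) against Bellman targets converge? We are not aware of earlier work on this question.

## 3 Theoretical Work

Table 1 summarizes our answer. We prove the positive entries in this section and treat the negative one in Section 4.

| Kernel | Estimator | Samples | Always converges |
|---|---|---|---|
| Multiquadric | biased | $m=1$ | ✓ |
| Multiquadric | biased | $2\le m\le\beta/(1-\gamma)$ | ✗ |
| Multiquadric | biased | $m>1/(1-\sqrt\gamma)$ | ✓ |
| Multiquadric | unbiased | $m\ge2$ | ✓ |
| $-\lvert x-y\rvert$ | biased | $m\ge2$ | ✓ |

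Table 1: Convergence with true samples. The second row holds for any $\beta<2$ once $\gamma$ is close enough to 1.

**Definition 3.1.** Let $P_u\nu$ be the minimizer of $J_u(\cdot\,;\nu)$ over all distributions. The *sampled Bellman operator* is $(\mathcal T_m\eta)(s)=P_{1/m}\big((\mathcal T^\pi\eta)(s)\big)$.

Thus $\mathcal T_m$ describes a fully flexible model that is trained to optimality between target updates. The map $P_u$ commutes with translations and fixes every Dirac mass.

**Lemma 3.1** (Killingberg & Langseth, 2023, Theorem 3.1 and the proof of Theorem 3.2). The multiquadric MMD is a metric. Pushforward by $x\mapsto r+\gamma x$ is $\sqrt\gamma$-Lipschitz in it, and $\mathcal T^\pi$ is $\sqrt\gamma$-Lipschitz in $\max_s\|\eta(s)-\eta'(s)\|$.

Let $\mathcal H$ be the Hilbert space obtained by completing the measures of mass zero, and let $f(x)=\delta_x-\delta_0$. This is a smooth curve in $\mathcal H$, since $\langle f(x),f(y)\rangle=\psi(x)+\psi(y)-\psi(x-y)-1$ is smooth. In particular,

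$$\|f(x)-f(y)\|^2=2\psi(x-y)-2,\qquad \langle f'(x),f(y)\rangle=\phi(x)-\phi(x-y),\qquad \langle f'(x),f'(y)\rangle=\rho(x-y). \tag{2}$$

Up to an additive constant, $(\psi*\zeta)(t)=-\langle f(t),\zeta\rangle$. We use this formula for all $\zeta\in\mathcal H$. Each derivative of $\psi*\zeta$ is then uniformly bounded by a constant times $\|\zeta\|$.

The next two lemmas describe a single fit.

**Lemma 3.2.** Let $0<u<1$, and let $\nu$ be supported in $[-R,R]$. Then $P_u\nu$ exists, is unique, and is supported in $[-R-u^{-1/2},R+u^{-1/2}]$. A distribution $\mu$ equals $P_u\nu$ if and only if every point of its support is a global minimizer of the *witness*

$$w=\psi*\nu-(1-u)\,\psi*\mu .$$

Moreover, $P_u$ is Lipschitz in MMD with constant $1/(1-u)$.

*Proof.* Expanding (1) gives, for all distributions $\mu$ and $\mu'$,

$$J_u(\mu';\nu)-J_u(\mu;\nu)=2\int w\,d(\mu'-\mu)+(1-u)\|\mu'-\mu\|^2. \tag{3}$$

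This gives uniqueness and the witness condition.

By weak compactness, there is a minimizer among distributions on any large interval, and its support minimizes $w$ on that interval. For $t\ge R+u^{-1/2}$ we have $w'(t)\ge(1+u)^{-1/2}-(1-u)>0$, and symmetrically on the left. The support therefore lies in the stated range and minimizes $w$ globally.

The last claim follows from the standard argument for proximal maps. Let $\mu_i=P_u\nu_i$, and add the inequalities $\int w_1\,d(\mu_2-\mu_1)\ge0$ and $\int w_2\,d(\mu_1-\mu_2)\ge0$. This gives $(1-u)\|\mu_1-\mu_2\|^2\le\langle\nu_1-\nu_2,\mu_1-\mu_2\rangle$. $\square$

**Lemma 3.3.** Let $0<u<1$ and $\mu=P_u\nu$. Then

$$D(\nu)-D(\mu)\ge\frac{2-u}{u}\,\|\mu-\nu\|^2 .$$

If $\mu$ is not a Dirac mass, then $\|\mu-\nu\|\ge u/\sqrt3$, and hence $D(\mu)\le D(\nu)-u/3$.

*Proof.* The first claim is (3) with $\mu'=\nu$. For the second, let $a<b$ be the extreme points of the support of $\mu$. We have $w'(a)=w'(b)=0$ and $w=\psi*(\nu-\mu)+u\,\psi*\mu$. Hence

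$$\langle f'(b)-f'(a),\nu-\mu\rangle=u\int\big[\phi(b-x)+\phi(x-a)\big]\mu(dx)\ge u\,\phi(b-a),$$

because $\phi$ is subadditive on $[0,\infty)$. By (2), $\|f'(b)-f'(a)\|^2=2-2\rho(b-a)\le3\phi(b-a)^2$. The Cauchy–Schwarz inequality concludes the proof. $\square$

**Theorem 3.1.** For $m\ge2$, the operator $\mathcal T_m$ is Lipschitz in the maximum MMD with constant

$$L_m=\frac{m}{m-1}\sqrt\gamma ,$$

and no smaller constant holds for all problems. If $m>1/(1-\sqrt\gamma)$, its iterates converge geometrically to a unique fixed point $\eta_m$, which satisfies

$$\max_s\|\eta_m(s)-\eta^\pi(s)\|\le\frac1{1-L_m}\max_s\sqrt{\frac{D(\eta^\pi(s))}{2m-1}} .$$

*Proof.* The constant follows from Lemmas 3.1 and 3.2. If the rewards are bounded by $r_{\max}$, then $\mathcal T_m$ preserves support in $[-R,R]$ for all

$$R\ge(r_{\max}+\sqrt m)/(1-\gamma). \tag{4}$$

Such estimates form a compact metric space, so Banach's theorem applies when $L_m<1$. The error bound follows from the triangle inequality and Lemma 3.3 with $\nu=\eta^\pi(s)$.

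For optimality of $L_m$, let $\nu_p=(1-p)\delta_0+p\delta_d$ with $u/2<p<1-u/2$, and let $p'=(p-u/2)/(1-u)$. The witness of $\nu_{p'}$ for the target $\nu_p$ is $\frac u2[\psi(t)+\psi(t-d)]$. At $0$ and $d$, it exceeds its minimum by at most $u$. So (3) gives $\|P_u\nu_p-\nu_{p'}\|^2\le2u/(1-u)$ for every $d$. On the other hand, $\|\nu_p-\nu_q\|\sim|p-q|\sqrt{2d}$ as $d\to\infty$. A single state with zero reward therefore approaches the ratio $L_m$. $\square$

For $\gamma=0.99$, the condition reads $m\ge200$. Contraction in MMD is not necessary for convergence, as the first two cases below show.

**Proposition 3.1.** The iteration converges to a unique fixed point on every problem in each of the following cases:

1. $m=1$;
2. $m\ge2$ and the kernel is $-|x-y|$;
3. $m\ge2$ and the estimator is the unbiased one, which averages only over $i\ne j$.

*Proof.* In case 1, the loss is affine in $\mu$, and the fit is the Dirac mass at the unique zero of $\phi*\nu$. This map is a non-expansion in $W_\infty$ because $\phi$ is increasing.

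In case 2, obtain $\mu$ from $\nu$ by removing mass $u/2$ from each tail and renormalizing. Its witness is convex and minimal on the support of $\mu$, so $\mu$ is the fit by (3). If $Q_\nu$ is the quantile function of $\nu$, that of $\mu$ is $q\mapsto Q_\nu(u/2+(1-u)q)$. This fit is again a non-expansion in $W_\infty$. In both cases the iteration is a $\gamma$-contraction.

In case 3, the term $uD(\mu)$ is absent and the iteration is $\mathcal T^\pi$. $\square$

## 4 Limitations of the Biased Estimator for MMD

Since $1/(1-\sqrt\gamma)=(1+\sqrt\gamma)/(1-\gamma)$, Theorem 3.1 shows that $2/(1-\gamma)$ samples suffice. In view of Proposition 3.1, one might hope to lower this number by changing the metric. Our main result shows that no argument can improve the constant.

**Theorem 4.1.** For every $\beta<2$ there is a $\gamma_0<1$ with the following property. For all $\gamma\in(\gamma_0,1)$ and all integers $m$ with

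$$2\le m\le\frac{\beta}{1-\gamma},$$

there is a problem with finitely many states and reward values on which $\mathcal T_m$ has at least three fixed points. On the same problem, the iteration started from $\delta_0$ in every state does not converge.

The proof is given in the appendix. We construct a sequence of states that receives a Dirac mass $\delta_z$ and returns a Dirac mass displaced by more than $z$. It has four stages.

1. The displacement is converted into a variance of order $z$.
2. The variance is converted into an imbalance between the masses of two atoms at a large distance $d$. Only a constant factor is lost in MMD, so the imbalance has order $z/\sqrt d$.
3. Each update multiplies the imbalance by about $m/(m-1)$ and the distance by about $\gamma$. For $m\approx\beta/(1-\gamma)$, the imbalance grows by a factor of order $d^{1/\beta}$ before the distance becomes bounded.
4. The two atoms collapse to a Dirac mass whose location records the imbalance.

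The total gain has order $d^{1/\beta-1/2}$, which is unbounded precisely when $\beta<2$.

The second stage is where smoothness of the kernel matters. Rare terminations make the fit act on small errors as an orthogonal projection onto a subspace of our choice. A long product of projections onto slowly turning subspaces is almost an isometry. This last idea is familiar from the quantum Zeno effect (Aharonov & Vardi, 1980).

## 5 Discussion and Conclusions

We have determined, to leading order, how many true samples multiquadric moment-matching needs in order to be stable on every problem. The threshold is $2/(1-\gamma)$, and its constant comes from the exponent in the contraction factor $\sqrt\gamma$. There are two consequences for algorithm design:

- The biased estimator is exact for pseudo-samples, but with true samples it changes the dynamics. The unbiased estimator restores the Bellman operator with only two samples.
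- Smoothing the kernel has a cost in stability. The kernel $-|x-y|$ has no threshold, while the multiquadric kernel has the same threshold for every finite $h$.

Our results concern exact minimization of the expected loss in policy evaluation. The problems in Theorem 4.1 are large and finely tuned, and they do not show how often instability occurs in practice. We have not made $\gamma_0$ explicit, and the exact convergence threshold at a fixed $\gamma$ remains open.

## A Proofs

We first compute $P_u$ near distributions with two atoms. For a triple $\xi=(p,a,b)$, let $\mu_\xi=(1-p)\delta_a+p\delta_b$. For a function $g$, let

$$\Lambda_{a,b}\,g=\big(g(b)-g(a),\,g'(a),\,g'(b)\big),\qquad |g|_*=\|g'\|_\infty+\|g''\|_\infty .$$

Let $\alpha(d)=\phi(d)/(1-\rho(d))$. Expanding in $1/d$ gives $\alpha=1-\frac1{2d^2}+O(d^{-3})$ and $\alpha'=d^{-3}+O(d^{-4})$. Finally, let

$$V_{a,b}=\operatorname{span}\{f(b)-f(a),\,f'(a),\,f'(b)\}.$$

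By (2), these three vectors, once normalized, have a Gram matrix that tends to the identity as $b-a\to\infty$.

We fix $d_0$ so large that, whenever $d=b-a>d_0$, the three vectors are independent, $0<\alpha(d)<1$, $\alpha'(d)>0$, and the next lemma holds.

**Lemma A.1.** For $d=b-a>d_0$, define

$$B_{a,b}(t)=\tfrac12\big[\psi(t-a)+\psi(t-b)\big]+\tfrac{\alpha(d)}2\big[\phi(t-a)-\phi(t-b)\big].$$

Then $\Lambda_{a,b}B_{a,b}=0$. There is also an $\varepsilon>0$, locally uniform in $(a,b)$, such that $a$ and $b$ are global minimizers of $B_{a,b}+g$ whenever $\Lambda_{a,b}\,g=0$ and $|g|_*\le\varepsilon$.

*Proof.* Take $a=0$ and write $B=B_{0,d}$. The function is symmetric about $d/2$, and $B'(0)=0$ by the definition of $\alpha$. This proves the first claim.

Let $j(t)=\psi(t)+\phi(t)-t-1$. We have $\psi(t) j(t)=1+t+t^2-(1+t)\psi(t)$ and

$$(1+t+t^2)^2-(1+t)^2(1+t^2)=t^2 .$$

Hence $j(t)>0$ for $t\ne0$. Also $j(0)=j'(0)=0$, $j''(0)=1$, and $j(t)\to\infty$ as $t\to-\infty$. As $t\to+\infty$, we have $j(t)\sim1/(2t)$, $j''(t)\to0$, and eventually $j'(t)<0$. Now

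$$2B(t)=j(t)+j(d-t)+d+2+(\alpha-1)\big[\phi(t)+\phi(d-t)\big],$$

where the last term and its derivatives are $O(d^{-2})$.

Fix $t_0>0$ with $j''\ge1/2$ on $[-t_0,t_0]$, and let $d$ be large. There are three ranges.

- On $[-t_0,t_0]$, we have $B''>0$.
- On $[t_0,d/2]$, we have $j(t)\ge c/d$ and $j(d-t)\ge j(d)$, so $B(t)>B(0)$.
- On $(-\infty,-t_0]$, we have $j(t)\ge c$ while $j(d)=O(1/d)$, so $B(t)>B(0)$.

Thus $0$ and $d$ are the only minimizers of $B$, and both are nondegenerate. Since $B$ grows linearly, $B(t)-B(0)\ge c_d\min(\Delta^2,\Delta)$, where $\Delta$ is the distance from $t$ to $\{0,d\}$ and $c_d>0$ is locally uniform in $d$. Taylor's theorem gives $|g(t)-g(0)|\le|g|_*\min(\Delta^2,\Delta)$. $\square$

**Lemma A.2.** Let $\mathcal C$ be a compact set of triples with $0<p<1$ and $b-a>d_0$. There are an $\varepsilon>0$ and a smooth map $\Phi(\xi,u,\zeta)$, defined near $\mathcal C\times\{0\}\times\{0\}$ in $\mathbb R^3\times\mathbb R\times\mathcal H$, with the following properties.

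1. $\Phi(\xi,0,0)=\xi$, and the derivative of $\zeta\mapsto\mu_{\Phi(\xi,0,\zeta)}$ at zero is the orthogonal projection onto $V_{a,b}$.
2. $\partial_u\Phi(\xi,0,0)=\big(p-\frac12,\ \frac{\alpha}{2(1-p)},\ -\frac{\alpha}{2p}\big)$, where $\alpha=\alpha(b-a)$.
3. If $\xi\in\mathcal C$, $0<u\le\varepsilon$, $\|\zeta\|\le\varepsilon u$ and $\mu_\xi+\zeta$ is a distribution, then $P_u(\mu_\xi+\zeta)=\mu_{\Phi(\xi,u,\zeta)}$.

*Proof.* The witness of a candidate $\xi'=(p',a',b')$ is

$$w=\psi*(\mu_\xi+\zeta-\mu_{\xi'})+u\,\psi*\mu_{\xi'} .$$

We solve $\Lambda_{a',b'}w=0$. At $(\xi',u,\zeta)=(\xi,0,0)$, the witness vanishes identically. A variation $(\dot p,\dot a,\dot b)$ of $\xi'$ changes $\mu_{\xi'}$ by

$$\dot\mu=\dot p\,(f(b)-f(a))+(1-p)\,\dot a\,f'(a)+p\,\dot b\,f'(b). \tag{5}$$

It changes $\Lambda_{a',b'}w$ by the inner products of $\dot\mu$ with the three vectors spanning $V_{a,b}$. This linear map is invertible, so the implicit function theorem defines $\xi'=\Phi(\xi,u,\zeta)$. Linearizing in $\zeta$ gives $\dot\mu-\dot\zeta\perp V_{a,b}$, which is property 1.

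Linearizing in $u$ gives

$$\partial_uw=(1-p+\dot p)\,\psi(t-a)+(p-\dot p)\,\psi(t-b)+(1-p)\,\dot a\,\phi(t-a)+p\,\dot b\,\phi(t-b).$$

The values in property 2 turn this into $B_{a,b}$, which $\Lambda_{a,b}$ annihilates. They are therefore the unique solution of the linearized equation.

All derivatives of $\psi$ of positive order are bounded. Taylor's theorem thus gives $|w-uB_{a',b'}|_*=O(u^2+\|\zeta\|)$, uniformly on $\mathcal C$. For small $\varepsilon$, Lemma A.1 applies to $g=w/u-B_{a',b'}$. Property 3 follows from Lemma 3.2. $\square$

We also need two atoms that are close together. For $X=x^2$, write $\pi_X=\frac12(\delta_{-x}+\delta_x)$.

**Lemma A.3.** There is a smooth function $\kappa(X,u)$ near the origin, with $\kappa(0,0)=2/3$, such that for all sufficiently small $X\ge0$ and $u>0$,

$$P_u\pi_Y=\pi_X,\qquad\text{where } Y=\Upsilon_u(X):=X+u\,\kappa(X,u).$$

*Proof.* With $\tau=t^2$, put

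$$N(X,\tau)=\frac{\phi(t+x)+\phi(t-x)}{2\phi(t)},\qquad \ell=\partial_X\log N .$$

The quotient is positive, analytic, and even in both $x$ and $t$, so it is smooth in $(X,\tau)$. We have

$$\ell(0,\tau)=\frac{\phi''(t)}{2\phi(t)}=-\frac{3}{2(1+\tau)^2}.$$

By the implicit function theorem, the equation $N(Y,X)=(1-u)N(X,X)$ has a solution $Y=\Upsilon_u(X)$ of the stated form.

The witness is even, and $w'(t)=\phi(t)[N(Y,\tau)-(1-u)N(X,\tau)]$. For $t>0$, this has the sign of

$$\int_X^Y\big[\ell(X',\tau)-\ell(X',X)\big]\,dX' .$$

For small $X'$ and $X$, the function $\ell(X',\cdot)$ is strictly increasing on $[0,1]$, and $\ell(X',X)\le-1$. Uniformly for $\tau\ge1$, we have $\ell(X',\tau)=\ell(0,\tau)+O(X')\ge-1/2$, because the derivatives of $\phi$ are bounded. So $w'(t)$ has the sign of $\tau-X$ for $t>0$, and Lemma 3.2 applies. $\square$

The next lemma moves a local error onto a long interval. Write $\Pi_b$ for the orthogonal projection onto $V_{0,b}$.

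**Lemma A.4.** Let $v=c_1f'(0)+c_2f''(0)$ with $c_2\ne0$. There are $c,C>0$ such that, for arbitrarily large $d$, one can choose $d_0<b_1<\dots<b_k=d$ with

$$\Pi_{b_k}\cdots\Pi_{b_1}v=v_0f(d)+v_1f'(0)+v_2f'(d),\qquad v_0\ge c\,d^{-1/2},\quad |v_1|+|v_2|\le C .$$

*Proof.* The unit vector $f'(0)$ lies in every $V_{0,b}$. Its orthogonal complement in $V_{0,b}$ is the plane $W_b$ spanned by $\tilde f(b)=f(b)-\phi(b)f'(0)$ and $\tilde f'(b)$. By (2), as $b\to\infty$,

$$\|\tilde f\|^2=2\psi-2-\phi^2\sim2b,\qquad \|\tilde f'\|^2=1-\rho^2\to1,\qquad \langle\tilde f,\tilde f'\rangle=\phi\,(1-\rho)\to1 .$$

Set $e_1=\tilde f/\|\tilde f\|$, $\omega=\|e_1'\|$ and $e_2=e_1'/\omega$. Then $(e_1,e_2)$ is a smooth orthonormal frame of $W_b$, and $\omega(b)\sim(2b)^{-1/2}$.

In these frames, the projection from $W_b$ to $W_{b+\Delta}$ has matrix

$$\begin{pmatrix}1&\omega\Delta\\-\omega\Delta&1\end{pmatrix}+O(\Delta^2).$$

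Fix $b_1=d_0+1$. As the partition of $[b_1,d]$ is refined, the product of these matrices converges to a rotation through the angle $\int_{b_1}^d\omega$. This angle is continuous in $d$ and tends to infinity.

The component of $v$ in $W_{b_1}$ has some length $c_3>0$, since $\langle v,\tilde f(b_1)\rangle=c_2(1-\rho(b_1))$. For arbitrarily large $d$, the rotation therefore carries it to $c_3e_1(d)$. The coefficient of $f(d)$ in this vector is at least $c_3/\sqrt{2d}$, and a sufficiently fine partition retains half of it. The bound on $v_1$ and $v_2$ holds because projections do not increase norms and the normalized Gram matrix tends to the identity. $\square$

**Definition A.1.** A *step of level $u$* is a map

$$\mu\mapsto P_u\big((1-q)\,(x\mapsto r+\gamma x)_\#\mu+q\,\nu_0\big),$$

where $0\le q<1$ and $\nu_0$ is finitely supported. It describes a state that terminates with probability $q$ and a reward drawn from $\nu_0$, and otherwise moves to its successor with reward $r$. The step is *idle* if $q=r=0$.

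A *chain* is a finite composition of steps. It is an *amplifier of gain $A$* if, for some $z_1>0$, it maps $\delta_z$ to a Dirac mass $\delta_{G(z)}$ for all $z\in[0,z_1]$, and $|G(z_1)-G(0)|\ge Az_1$.

Every step of level $u$ is $1/(1-u)$-Lipschitz. Scaling by $\gamma$ does not increase $D$, so Lemma 3.3 also gives, for $n\ge1$:

$$n\text{ idle steps of level }u\text{ map }\mu\text{ to a Dirac mass whenever }D(\mu)\le nu/3. \tag{6}$$

**Lemma A.5.** Fix $\beta\in(1,2)$ and let $\gamma=1-\beta u$. For all sufficiently small $u>0$, there is an amplifier of gain 4 whose steps have levels at most $u$.

*Proof.* We fix a large constant $d_1$, then a much larger $d$ together with a partition from Lemma A.4, and finally let $u\to0$. Positive constants $c,C$ may depend on $\beta$ and $d_1$, but not on $d$ or $u$. Steps have level $u$ unless we say otherwise.

*Stage 1: from location to variance.* Consider the recursion $X_{i+1}=\Upsilon_u(X_i)/\gamma^2$. It has the form

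$$X_{i+1}=X_i+u\big(2\beta X_i+\kappa(X_i,0)\big)+O(u^2),$$

with a smooth remainder. Fix a small $t_1>0$ and let $n=\lfloor t_1/u\rfloor$. As $u\to0$, the map $X_0\mapsto\Upsilon_u(X_n)$ converges in $C^1$, near zero, to the time-$t_1$ flow of $\dot X=2\beta X+\kappa(X,0)$. This is the usual convergence of Euler's method and of its variational equation. The value $y^2$ of this map at $X_0=0$, and its derivative there, thus have positive limits.

The first step of our chain fits $\frac12\delta_{y+\gamma z}+\frac12\delta_{-y}$, which is a translate of $\pi_{(y+\gamma z/2)^2}$. It is followed by $n$ idle steps. By Lemma A.3, these steps run the recursion backwards.

For small $z\ge0$, the output is $\pi_{X(z)}$ translated by $\gamma^{n+1}z/2$. Here $X(0)=0$, and $X'(0)$ has a positive limit. The output is therefore $\delta_0$ at $z=0$, and its right derivative in $\mathcal H$ converges to

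$$v=c_1f'(0)+c_2f''(0),\qquad c_2>0 .$$

This vector depends only on $\beta$ and $t_1$. We apply Lemma A.4 to it.

*Stage 2: from variance to mass.* For $i=1,\dots,k$, append the step

$$\mu\mapsto P_{u_i}\big((1-p_i)\gamma_\#\mu+p_i\delta_{b_i}\big),$$

where $\gamma_\#$ denotes scaling by $\gamma$. We keep $p_k=\sigma\in[1/4,3/4]$ as a parameter. The target of step $i$ is $\mu_{(p_i,0,b_i)}+\zeta_i$, where $\zeta_i=(1-p_i)(\gamma_\#\mu-\delta_0)$.

Choose $u_k,p_{k-1},u_{k-1},\dots,p_1,u_1$ in this order. Each is at most $u$ and sufficiently small given the earlier choices. Let $\varepsilon_i$ be the constant of Lemma A.2 for step $i$, taken uniformly in $\sigma$.

At $z=0$ we have $\zeta_1=0$. If $\|\zeta_i\|<\varepsilon_iu_i$, then the output of step $i$ is within $p_i\|f(b_i)\|+C_iu_i$ of $\delta_0$, where $C_i$ depends only on $p_i$ and $b_i$. Our order of choices therefore ensures $\|\zeta_{i+1}\|<\varepsilon_{i+1}u_{i+1}$. These strict inequalities persist for small $z\ge0$, so Lemma A.2 describes all $k$ steps. By property 1 and continuity, we can also ensure that the derivative of fit $i$ is within $u$ of $\Pi_{b_i}$.

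On $\mathcal H$, the map $\gamma_\#$ has norm at most one and tends strongly to the identity, since $\gamma_\#f(x)=f(\gamma x)$. The derivative of the output in $z$ thus converges to $(1-\sigma)\Pi_{b_k}\cdots\Pi_{b_1}v$.

Let $\xi^0(\sigma,z)$ be the output triple. Using (5), we obtain at $z=0$, uniformly in $\sigma$,

$$\xi^0\to(\sigma,0,d),\qquad\partial_\sigma\xi^0\to(1,0,0),\qquad\partial_z\xi^0\to(\lambda,\lambda_a,\lambda_b), \tag{7}$$

where $\lambda\ge c\,d^{-1/2}$ and $|\lambda_a|+|\lambda_b|\le C$.

*Stage 3: amplification.* Define $T$ by $de^{-\beta T}=d_1$, and append $\lfloor T/u\rfloor$ idle steps. By Lemma A.2, each acts on triples as $(p,a,b)\mapsto\Phi((p,\gamma a,\gamma b),u,0)$. Up to a smooth remainder of order $u^2$, this is an Euler step for

$$\dot p=p-\tfrac12,\qquad \dot a=-\beta a+\frac{\alpha(b-a)}{2(1-p)},\qquad \dot b=-\beta b-\frac{\alpha(b-a)}{2p}. \tag{8}$$

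Restrict $\sigma$ to the interval $I$ with endpoints $\sigma_\pm=\frac12\pm(\frac12-d_1^{-2})e^{-T}$, and start (8) at $(\sigma,0,d)$. Then $p(t)-\frac12=(\sigma-\frac12)e^t$. On $[0,T]$, the quantity $\min(p,1-p)$ is therefore at least an absolute constant times $\min(1,d_1^{-2}+T-t)$. As long as $b-a>d_0$, we have

$$b(t)-a(t)\ge de^{-\beta t}-\int_0^t\frac{e^{-\beta(t-t')}}{2p(t')(1-p(t'))}\,dt'\ge d_1-O(\log d_1),$$

with an absolute implied constant. For large $d_1$, the trajectories thus stay in a compact set where Lemma A.2 applies. The discrete maps converge in $C^1$ to the flow of (8).

At time $T$ we have $0\le a<b\le d_1$. For $\sigma=\sigma_-$, we have $p(T)=d_1^{-2}$ and $a(T)\le1$. For $\sigma=\sigma_+$, we have $1-p(T)=d_1^{-2}$ and $b(T)\ge d_1-1$.

A perturbation of (8) with $\delta p=0$ keeps $\delta p=0$ and satisfies

$$\dot{\delta a}=-\beta\,\delta a+\frac{\alpha'}{2(1-p)}(\delta b-\delta a),\qquad \dot{\delta b}=-\beta\,\delta b+\frac{\alpha'}{2p}(\delta a-\delta b).$$

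Since $\alpha'>0$, the quantity $\max(|\delta a|,|\delta b|)$ does not increase. Let $\xi(\sigma,z)$ be the triple after this stage. By (7), for small $u$ and all $\sigma\in I$,

$$\big|\partial_z\xi(\sigma,0)-\lambda\,\partial_\sigma\xi(\sigma,0)\big|\le C. \tag{9}$$

*Stage 4: from mass to location.* Append $\lceil3d_1/u\rceil$ idle steps. Every triple with $0\le b-a\le2d_1$ has $D(\mu_\xi)\le d_1$. By (6), it is mapped to a Dirac mass, whose location we call $M(\xi)$. These steps have a combined Lipschitz constant of at most $C$. By (2), $M$ is therefore $C$-Lipschitz on this convex set of triples.

For $\sigma=\sigma_\pm$ and $z=0$, the input to this stage has $D\le3/d_1$ and lies within MMD $2d_1^{-3/2}$ of its heavier atom. After the first $n'=\lceil1/u\rceil$ steps it is already a Dirac mass, by (6). Those steps are jointly 3-Lipschitz. So, for large $d_1$, its location is within 1 of $\gamma^{n'}$ times the location of the heavier atom.

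Since $\gamma^{n'}\ge1/8$, the locations for $\sigma_+$ and $\sigma_-$ then differ by at least $(d_1-3)/8-2\ge1$. The remaining steps only multiply them by a factor of at least $c$. Hence the Lipschitz function $K(\sigma)=M(\xi(\sigma,0))$ satisfies $K(\sigma_+)-K(\sigma_-)\ge c$. As $|I|\le e^{-T}$, there is an interior point $\sigma\in I$ with $K'(\sigma)\ge ce^T$.

We fix this $\sigma$ and put $G(z)=M(\xi(\sigma,z))$. By (9), $|G(z)-K(\sigma+\lambda z)|\le Cz+o(z)$. Therefore

$$\liminf_{z\downarrow0}\frac{G(z)-G(0)}{z}\ge c\,e^T\lambda-C\ge c\,d^{1/\beta-1/2}-C .$$

Because $\beta<2$, this exceeds 4 when $d$ is large enough. $\square$

The next lemma shows that a small sample can imitate a larger one.

**Lemma A.6.** Let $0<u'<u<1$, and define $q$ by $(1-q)(1-u')=1-u$. As $y\to\infty$,

$$P_u\big((1-q)\nu+\tfrac q2(\delta_{-y}+\delta_y)\big)\to P_{u'}\nu$$

in MMD, uniformly over $\nu$ supported in a fixed bounded interval.

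*Proof.* Let $E_y(t)=\psi(t-y)+\psi(t+y)-2\psi(y)$. This function is nonnegative and tends to zero locally uniformly. Up to a constant, the loss on the left is $(1-q)J_{u'}(\mu;\nu)+q\int E_y\,d\mu$. Let $\mu_y$ be its minimizer and let $\mu'=P_{u'}\nu$. By (3) and the minimality of $\mu_y$,

$$(1-u)\|\mu_y-\mu'\|^2\le(1-q)\big[J_{u'}(\mu_y;\nu)-J_{u'}(\mu';\nu)\big]\le q\int E_y\,d\mu' .$$

The right side tends to zero uniformly, by the support bound of Lemma 3.2. $\square$

*Proof of Theorem 4.1.* We may assume $1<\beta<2$ and $\gamma>1/2$. Put $u=(1-\gamma)/\beta$, so that $u\le1/m$. For $\gamma$ close enough to 1, Lemma A.5 gives an amplifier of gain 4.

Use Lemma A.6 to approximate each of its steps by a step of level $1/m$. The Lipschitz constants do not depend on $y$, so the new chain can be made arbitrarily close to the old one, uniformly on the inputs $\delta_z$ with $0\le z\le z_1$.

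Append one idle step of level $1/m$. Lemma 3.2 gives $\|P_{1/m}\nu-\nu\|\le3\|\nu-\delta_x\|$ for every $x$. By Lemma 3.3, any target close enough to a Dirac mass is therefore fitted by a Dirac mass. Since $4\gamma>2$, we obtain an amplifier of gain 2 whose steps all have level $1/m$.

Its map $G$ is Lipschitz, so $|G'(z_*)|>1$ at some interior point $z_*$. Translating the rewards of the first and last steps, we may assume that $z_*=0$ and $G(0)=0$.

Choose $R$ as in (4). All steps of this chain, and the idle step, preserve support in $[-R,R]$. By (6), some number $n\ge1$ of idle steps maps every distribution on $[-R,R]$ to a Dirac mass. Choose an even $l$ with $\gamma^n|G'(0)|^l>1$, and compose $l$ copies of the amplifier with these $n$ idle steps.

The resulting chain acts on Dirac masses through a continuous map $F:[-R,R]\to[-R,R]$, with $F(0)=0$ and $F'(0)>1$. By the intermediate value theorem, $F$ has further fixed points $z_-<0<z_+$.

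Let this chain have $n_*$ steps, and create one state for each. State $i$ either moves to state $i-1$ or terminates, as prescribed by step $i$, and state $0$ is identified with state $n_*$. Termination leads to an absorbing state with zero reward and estimate $\delta_0$. Each of $z_-$, $0$ and $z_+$ then gives a fixed point of $\mathcal T_m$.

Now initialize state $n_*$ with $\delta_{z_+}$ and every other state with $\delta_0$. Under $\mathcal T_m$, the initial entries travel independently around the cycle. The last step is idle, so state $n_*$ holds $\delta_{z_+}$ at times $0,n_*,2n_*,\dots$ and $\delta_0$ at times $1,n_*+1,2n_*+1,\dots$. The iteration does not converge.

Finally, subtract $z_+$ from the reward for leaving state $n_*$, and add $\gamma z_+$ to the reward for entering it. This translates all estimates at that state by $-z_+$ and changes nothing else. The initialization becomes $\delta_0$ in every state. $\square$
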